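# The Price of Sound Branching in Continuous-Time Multi-Agent Path Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time Conflict-Based Search (CCBS) returns optimal solutions if its branching rule is *sound*, meaning that every solution permitted at a search node is still permitted at one of its children. The solver OC-CBS is built on this condition. This paper asks what the condition costs. We work in exact arithmetic and consider *pair rules*, in which each of two children constrains one agent and forbids that agent's current plan.

We construct solvable problems with six disc agents and a 20-vertex directed roadmap on which every sound pair rule, including that of OC-CBS, needs doubly exponentially many iterations in the bit length of the coordinates. Disjoint splitting on sound constraint pairs still needs exponentially many. We then give a pair rule that is not sound, yet is exact and solution complete whenever conflicts form finitely many open time windows. Its iteration count has a bound in terms of combinatorial parameters only, which on our problems is an absolute constant.

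## 1. Introduction

Robots that share a workspace must reach their goals without running into each other. *Multi-Agent Path Finding* (MAPF) models this task on a graph in discrete time, and *Conflict-Based Search* (CBS) [1] is a standard way to solve it optimally. CBS plans each agent separately. When two plans conflict, it branches on which agent gives way. The continuous-time problem MAPF$_R$ allows real-valued durations and agents with volume, and CCBS [2] carries CBS over to it.

The guarantees first claimed for CCBS were shown to fail in [3]. Combrink, Roselli and Fabian [4] restored them with OC-CBS, whose branching rule $\delta$-BR is sound. They note that soundness is sufficient but not necessary for exactness, and they observe that OC-CBS tends to expand more nodes than its unsound, inexact predecessor. Their termination proof rests on a smallest resolvable time interval.

This raises a question that, to our knowledge, has not been asked. *Can a sound rule keep the search small regardless of the numerical data? If not, can an exact rule do so by giving up soundness?*

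For pair rules (Definition 3.1), the answers are no and yes. All results are in exact arithmetic, and the lower bounds concern sum-of-costs and makespan.

1. **Every sound pair rule can be doubly exponentially slow** (Theorem 4.7, Corollary 4.8). The examples have six discs and a directed roadmap with 20 straight edges of lengths between 1 and 13. With coordinates of five decimals, at least $2^{322}$ nodes are expanded. The rule may use unlimited computation and may know every solution.
2. **Disjoint splitting and duplicate detection leave an exponential bound** (Theorem 4.9). On the same problems, any proof of optimality made of sound constraint pairs needs exponentially many of them.
3. **An unsound pair rule avoids both bounds** (Theorems 5.3 and 5.4). Under the regularity assumptions of Section 3.2, it is exact and solution complete. On the problems above, it expands a bounded number of nodes.

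Section 2 recalls the problem and earlier work, and Section 3 defines the class of rules. Section 4 proves the lower bounds. Section 5 presents the new rule, and Section 6 concludes.

## 2. Background

### 2.1. Problem Formulation

We use the model of [4], without its finite-precision assumption. There are $k\ge2$ agents on a directed graph embedded in the plane, each with a start and a goal vertex. Edges are traversed by *moves* from a finite set $\mathcal A$. Each move has a motion function and a positive duration. Agents may wait at vertices for any length of time, but cannot stop during a move.

A *trajectory* of an agent is a sequence of moves leading from its start to its goal. We merge consecutive waits, so that a *plan* is a trajectory together with start times for its moves. The plan's *duration* is the time of the final arrival, after which the agent stays at its goal.

A *joint plan* has one plan per agent, and is a *solution* if no two of its plans conflict. Discs of radius $r$ conflict when their centres are less than $2r$ apart, so touching is allowed.

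The objective $\sigma$ is a non-decreasing function of the plan durations. It is also *proper*: if $\sigma(\Pi)\le y$, then every plan in $\Pi$ has duration at most some finite $B(y)$. Sum-of-costs (SOC) and makespan are examples. The optimal value is denoted $\sigma^*$.

### 2.2. Continuous-time Conflict-Based Search

Each node $N$ of the *constraint tree* (CT) permits a set of plans for each agent, and the root permits all plans. A node that permits no plan for some agent is discarded. Otherwise, its joint plan $N_\Pi$ consists of a minimum-duration permitted plan for each agent. We call these the *current plans*, and call $\sigma(N_\Pi)$ the *cost* of $N$.

In each iteration, CCBS selects a cheapest unexpanded node. It returns $N_\Pi$ if this is a solution, and otherwise expands $N$ with a branching rule. The search is *exact* if it returns only optimal solutions. It is *solution complete* if it returns a solution on every solvable problem.

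### 2.3. Earlier Work on the Size of the Search

Upper bounds on the CT size of discrete CBS are given in [5]. Exponential trees are known for its standard branching rule [6]. Those examples are repaired by stronger sound constraints, and symmetry reasoning [6], mutex propagation [7] and biclique constraints [8] all follow this approach. Our lower bound holds against every such repair that keeps the form of a pair rule. It is similar in spirit to the bounds for general branch-and-bound trees in [9].

Two known effects appear in our construction. CBS can postpone a deadlock indefinitely [10], and interval propagation converges slowly on cycles of inequalities [11]. The new point is that a sound rule can be forced to double the tree at each postponement.

Section 5 also uses known ingredients. The relative-time inequalities of Lemma 5.1 are essentially those of Kolárik, Ratschan and Surynek [12]. Their SMT-based method finds near-optimal plans among those with the fewest steps. Choosing between alternative precedences and detecting positive cycles is standard in scheduling [13], and a discrete CBS over visiting orders appears in [14]. Our contribution there is to obtain an exact pair rule from these ingredients, with a bound on its tree.

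## 3. Preliminaries

### 3.1. Pair Rules and Soundness

**Definition 3.1 (Pair rule).** A *pair rule* expands a node $N$ by choosing two different agents $i,j$ and sets $C_i,C_j$ of their plans, each containing that agent's current plan. The child $N^i$ additionally forbids $C_i$, and the child $N^j$ additionally forbids $C_j$.

The sets are arbitrary, provided that minimum-duration plans exist in the children that are kept. They may depend on the whole problem and on the history of the search. Forbidding the current plan expresses that a child resolves the conflict being branched on. The rule $\delta$-BR is a pair rule for every value of its parameter $\gamma$.

**Definition 3.2 (Soundness [4]).** Let $\mathcal S(N)$ be the set of solutions permitted at $N$. A pair rule is *sound* if $\mathcal S(N)=\mathcal S(N^i)\cup\mathcal S(N^j)$ at every expansion.

A pair $\langle C_i,C_j\rangle$ *rules out* the joint plans with $\pi_i\in C_i$ and $\pi_j\in C_j$. It is a *sound pair* if it rules out no solution of the problem.

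### 3.2. Conflict Windows

For Section 5, we assume that the starts are conflict-free and that motions are continuous. We also assume that, for any two agents, the conflicting pairs of positions form an open set. The following bounded sets are then open:

- for moves $m,m'$ of two agents, the differences of start times for which a conflict occurs at a time interior to both moves;
- for a move $m$ of one agent and a vertex $v$, the elapsed times interior to $m$ at which it conflicts with another given agent standing at $v$.

Their connected components are called *windows*. We assume that each set has at most $q$ windows, for some $q\ge1$, and that their endpoints are available. For discs on straight edges at constant speed, convexity gives $q=1$.

## 4. Analyzing Sound Branching Rules

In the construction, six agents must pass six junctions in a cyclic order. This synchronizes them so tightly that two of them graze each other, and so one agent must take a detour. The detours also supply many expensive solutions, which a sound rule is obliged to keep. We show that keeping them prevents the rule from exploiting the deadlock.

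### 4.1. A Family of Problems

The agents are discs of radius $r=\sqrt2/4$ moving along straight edges at unit speed, as in the experiments of [4]. Two agents thus conflict when their squared distance is below $1/2$. Choose $c$, $\eta$ and $\ell$ with

$$
\tfrac12\le c<\tfrac1{\sqrt2},\qquad 0\le\eta<\varepsilon:=\sqrt{\tfrac12-c^2},\qquad \ell\ge9,
$$

and let $b=(3-c+\eta)/2$. Then $\varepsilon\le c$ and $1<b<3/2$.

The problem $I(c,\eta,\ell)$ has exactly the 20 vertices and 20 directed edges below. Each route leads from the agent's start to its goal.

| Agent | Direct route | Detour |
|---|---|---|
| 1 | $(4,0)\to(c,0)\to(2,0)$ | $(4,0)\to(\ell+6,0)\to(2,0)$ |
| 2 | $(1,b)\to(1,0)$ | $(1,b)\to(1,b+\ell)\to(1,0)$ |
| 3 | $(0,b)\to(2,b)$ | $(0,b)\to(-\ell,b)\to(2,b)$ |
| 4 | $(0,-3)\to(0,3)$ | $(0,-3)\to(-\ell-1,-3)\to(-\ell-1,3)\to(0,3)$ |
| 5 | $(3,-b)\to(0,-b)$ | $(3,-b)\to(\ell+3,-b)\to(0,-b)$ |
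| 6 | $(3,0)\to(3,-3)$ | $(3,0)\to(3,\ell)\to(3,-3)$ |

An edge may pass over a vertex without being incident to it. Each agent has exactly two trajectories, and its detour is at least $2\ell$ longer than its direct route.

The segment covered by a direct route is the agent's *lane*. The first edge of a detour is its *exit*, which ends at its *parking vertex*. The rest of the detour is its *return*. Agent indices are taken modulo 6. The following facts can be read from the table.

- **(G1)** Lanes of non-consecutive agents are at distance at least 1, except for lanes 1 and 4.
- **(G2)** Different exits are at distance at least 1.
- **(G3)** Exit $i$ is at distance at least 1 from lane $j\ne i$, except when $i\in\{2,3,5,6\}$ and $j=i+1$. In those cases, the exit starts on lane $j$ and is perpendicular to it.
- **(G4)** Each return, including its endpoints, is at distance at least 1 from the goals and parking vertices of the other agents.

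### 4.2. Conflicts on the Direct Routes

Consider direct plans, and let $s_i$ be the time at which agent $i$ leaves its start. Define the *phases*

$$
\begin{aligned}
x_1&=s_1+4-c, & x_2&=s_2+b+c-2, & x_3&=s_3+b+c-2,\\
x_4&=s_4+3, & x_5&=s_5+5-b-c, & x_6&=s_6+4-c.
\end{aligned}
$$

Agent 4 passes the origin at time $x_4$, and agent 1 reaches $(c,0)$ at time $x_1$. Let $x_1'\ge x_1$ be the time at which agent 1 leaves $(c,0)$, and put $x_i'=x_i$ for $i\ne1$. A direct plan of agent $i$ has duration $x_i'+\kappa_i$, where

$$
(\kappa_1,\dots,\kappa_6)=(2-c,\;2-c,\;4-b-c,\;3,\;b+c-2,\;c-1). \tag{1}
$$

Each $\kappa_i$ is at most 3, and their sum is $8-c$.

**Lemma 4.1 (Junctions).** Direct plans of agents $i$ and $i+1$ are conflict-free if and only if $x_{i+1}\ge x_i'-\eta_i$, where $\eta_3=\eta_4=\eta$ and all other $\eta_i$ are zero.

*Proof.* The two lanes are perpendicular and meet at a point $J$, which is the start of $i$ or the goal of $i+1$. Let $u$ be the last time that $i$ is at $J$, and $v$ the first time that $i+1$ is at $J$.

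| $i$ | $J$ | $u$ | $v$ |
|---|---|---|---|
| 1 | $(1,0)$ | $x_1'+1-c$ | $x_2+2-c$ |
| 2 | $(1,b)$ | $x_2+2-b-c$ | $x_3+3-b-c$ |
| 3 | $(0,b)$ | $x_3+2-b-c$ | $x_4+b$ |
| 4 | $(0,-b)$ | $x_4-b$ | $x_5-2+b+c$ |
| 5 | $(3,-b)$ | $x_5-5+b+c$ | $x_6-4+b+c$ |
| 6 | $(3,0)$ | $x_6-4+c$ | $x_1-3+c$ |

Since $2b+c-3=\eta$, every row gives $v-u-1=x_{i+1}-x_i'+\eta_i$. It remains to show that the plans are conflict-free exactly when $v\ge u+1$.

Let $d_i(t)$ and $d_{i+1}(t)$ be the distances of the agents from $J$. Their squared distance from each other is $d_i^2+d_{i+1}^2$. On each route, $d_i(t)\ge\min(1,t-u)$, with equality on $[u,u+1]$. Likewise, $d_{i+1}(t)\ge\min(1,v-t)$, with equality on $[v-1,v]$.

- If $v\ge u+1$, then $d_i+d_{i+1}\ge1$ at all times. The squared distance is therefore at least $1/2$.
- If $u<v<u+1$, the squared distance at time $(u+v)/2$ is $(v-u)^2/2<1/2$.
- If $v\le u$, both agents are at $J$ simultaneously. This happens at time $v$ if $J$ is the start of $i$, and at time $u$ if $J$ is the goal of $i+1$. ∎

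**Lemma 4.2 (Graze).** Direct plans of agents 1 and 4 conflict if and only if the distance $d$ from $x_4$ to the interval $[x_1,x_1']$ is less than $\varepsilon$.

*Proof.* If $d<\varepsilon$, take the time in $[x_1,x_1']$ closest to $x_4$. The squared distance is then $c^2+d^2<1/2$.

Suppose that $d\ge\varepsilon$. At time $t$, the agents are at $(c+g,0)$ and $(0,y)$, where

$$
g\ge\min\bigl(1,\operatorname{dist}(t,[x_1,x_1'])\bigr),\qquad |y|=\min(3,|t-x_4|).
$$

Hence $g+|y|\ge\varepsilon$. If $|y|\ge\varepsilon$, the squared distance is at least $c^2+\varepsilon^2=1/2$. Otherwise $|y|<c$, and

$$
(c+g)^2+y^2\ \ge\ c^2+(g+|y|)^2\ \ge\ \tfrac12. \qquad ∎
$$

By (G1), no other two direct plans conflict.

Let $T=2+\ell/3$, and call a plan of agent $i$ *short* if it is direct and has $x_i'\le T$.

**Lemma 4.3 (Deadlock).** Every solution contains a detour. Under SOC and under makespan, every joint plan of short plans is cheaper than every solution.

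*Proof.* If all plans in a solution were direct, Lemma 4.1 would give

$$
x_1'\le x_2\le x_3\le x_4+\eta,\qquad x_4-\eta\le x_5\le x_6\le x_1 .
$$

Then $x_4$ lies within $\eta<\varepsilon$ of $[x_1,x_1']$, contradicting Lemma 4.2.

The direct routes have total length $20+b-2c$. A solution therefore has SOC at least $20+b-2c+2\ell$ and makespan above $2\ell$. By (1), short plans have SOC at most $6T+8-c=20-c+2\ell$, which is smaller because $b>c$. Their makespan is at most $T+3<2\ell$. ∎

### 4.3. Escape Plans

Fix six disjoint time slots after time $\ell+2$, each long enough for any return. In the *escape plan* $E_i$, agent $i$ takes its exit at time 0, waits at its parking vertex, and makes its return during slot $i$.

**Lemma 4.4 (Completion).** A joint plan consisting of escape plans and pairwise conflict-free short plans is a solution. In particular, $I(c,\eta,\ell)$ is solvable.

*Proof.* Up to time $\ell+2$, every escaping agent is on its exit. By (G2) and (G3), a conflict could then only involve $E_i$ and a short plan of agent $i+1$, for $i\in\{2,3,5,6\}$. In that case, agent $i$ leaves the junction perpendicularly at time $u=0$, and agent $i+1$ first reaches it at a time $v\ge1$. The first case in the proof of Lemma 4.1 shows that they do not conflict.

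By time $\ell+2\ge T+3$, all short plans have ended and all escaping agents are parked. From then on, at most one agent moves at a time, and (G4) excludes conflicts. ∎

### 4.4. A Lower Bound for Sound Pair Rules

For $x\in[4,T]$, let $W_i(x)$ be the short plan of agent $i$ with $x_i=x_i'=x$. It exists because $x\ge4$ gives $s_i\ge0$.

**Definition 4.1 (Intact node).** For $\theta\in[4,T]$, a node is *$\theta$-intact* if, for every agent $i$, it permits $E_i$ and all $W_i(x)$ with $x\in[\theta,T]$.

The root is 4-intact. At a $\theta$-intact node, the current plan of agent $i$ takes no longer than $W_i(\theta)$, whose duration is below $2\ell$. It is therefore direct, and by (1) its phases satisfy

$$
x_i\le x_i'\le\theta. \tag{2}
$$

In particular, all current plans are short.

**Lemma 4.5 (Progress requires doubling).** Let a sound pair rule expand a $\theta$-intact node $N$, where $\theta+\varepsilon\le T$. Then either one child is $\theta$-intact, or both children are $(\theta+\varepsilon)$-intact.

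*Proof.* Let the rule use the sets $C_i$ and $C_j$, containing the current plans $\pi_i$ and $\pi_j$.

Take one plan from $C_i$ and one from $C_j$, each permitted at $N$ and each either short or an escape plan. These two plans must conflict. Otherwise, Lemma 4.4 completes them with four escape plans to a solution in $\mathcal S(N)$, and both children forbid this solution.

It follows that $\pi_i$ and $\pi_j$ conflict. It also follows that $E_i\notin C_i$, since $E_i$ does not conflict with $\pi_j$, and likewise that $E_j\notin C_j$. Both children thus permit all escape plans. By (G1), there are two cases.

*The agents are consecutive*, say $j=i+1$. By (2) and Lemma 4.1, no $W_j(x)$ with $x\in[\theta,T]$ conflicts with $\pi_i$. None of these plans is in $C_j$, so $N^j$ is $\theta$-intact.

*The agents are 1 and 4.* Let $x\in[\theta+\varepsilon,T]$. By (2) and Lemma 4.2, $W_4(x)$ does not conflict with $\pi_1$, and $W_1(x)$ does not conflict with $\pi_4$. Hence $W_4(x)\notin C_4$ and $W_1(x)\notin C_1$, so both children are $(\theta+\varepsilon)$-intact. ∎

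Define

$$
n=\left\lfloor\frac{T-4}{\varepsilon}\right\rfloor=\left\lfloor\frac{\ell-6}{3\varepsilon}\right\rfloor .
$$

**Lemma 4.6 (Slow growth).** Let $m$ be an integer with $0\le m\le n$. After fewer than $2^m$ expansions by a sound pair rule, made in any order, some unexpanded node is $(4+m\varepsilon)$-intact.

*Proof.* We walk down from the root. Throughout the walk, there is an integer $a\le m$ such that the present node is $(4+a\varepsilon)$-intact and its subtree contains fewer than $2^{m-a}$ expanded nodes. At the root, $a=0$.

If the present node has been expanded, then $a<m$, so Lemma 4.5 applies. In its first case, move to the intact child and keep $a$. In its second case, move to a child whose subtree has the fewest expanded nodes, and increase $a$ by one. The walk ends at an unexpanded node, which is $(4+a\varepsilon)$-intact and hence $(4+m\varepsilon)$-intact. ∎

**Theorem 4.7 (Price of soundness).** Under SOC or makespan, CCBS with any sound pair rule and any tie-breaking expands at least $2^{n}$ nodes on $I(c,\eta,\ell)$.

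*Proof.* After fewer than $2^n$ expansions, Lemma 4.6 gives an unexpanded intact node. By (2) and Lemma 4.3, it is cheaper than every solution. The next node selected therefore does not hold a solution. ∎

For example, take $\ell=9$, $c=0.7071$ and $\eta=0$, so that $b=1.14645$. Then $\varepsilon^2=9.59\times10^{-6}$ and $n=322$. All edge lengths lie between 1 and 13.

**Corollary 4.8 (Bit length, averaging and approximation).** For every sound pair rule, under SOC or makespan, the following hold.

1. For each integer $z\ge0$, there is a problem $I(c,0,9)$ whose coordinates are multiples of $2^{-2z-2}$ and which requires at least $2^{2^z}$ expansions.
2. If $\ell=9$ and $(c,\eta)$ is uniformly distributed over its admissible region, the expected number of expansions is infinite.
3. If $\omega\ge1$ and $\ell\ge16\omega$, the least cost of an unexpanded node stays below $\sigma^*/\omega$ until at least $2^{\lfloor(\ell/\omega-16)/(3\varepsilon)\rfloor}$ nodes have been expanded, in any order.

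*Proof.* (1) Let $c$ be the largest multiple of $2^{-2z-1}$ below $1/\sqrt2$. Then $\varepsilon^2=(1/\sqrt2-c)(1/\sqrt2+c)<2^{-2z}$, so $n\ge2^z$.

(2) The density of $\varepsilon$ is proportional to $\varepsilon^2/c\ge\varepsilon^2$, and $\int_0^{1/2}\varepsilon^2\,2^{1/\varepsilon-1}\,d\varepsilon$ diverges.

(3) Apply Lemma 4.6 with $m$ equal to the stated exponent. By (1) and (2), the resulting node costs at most $6(4+m\varepsilon)+8\le2\ell/\omega<\sigma^*/\omega$. ∎

The third statement concerns solvers that certify an optimality gap from the CT's lower bound, as the anytime method of [15] does. It needs no near-tangency, since one may take $c=\varepsilon=1/2$.

### 4.5. Beyond Pair Rules

Disjoint splitting [16, 17] and duplicate detection fall outside Theorem 4.7. The next bound makes no assumption about the shape of the search. Its proof is a fooling-set argument, as used in communication complexity [18].

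**Theorem 4.9 (Number of sound pairs).** Under SOC or makespan, any collection of sound pairs that rules out all joint plans of $I(c,\eta,\ell)$ cheaper than $\sigma^*$ has at least $n+1$ members.

*Proof.* Consider the joint plans $W(x)=(W_1(x),\dots,W_6(x))$ for $x=4,4+\varepsilon,\dots,4+n\varepsilon$. By Lemma 4.3, all of them must be ruled out.

Suppose that one sound pair $\langle C_i,C_j\rangle$ rules out two of them, $W(x)$ and $W(y)$. By Lemma 4.4, every short plan in $C_i$ conflicts with every short plan in $C_j$. The only conflict in $W(x)$ is between agents 1 and 4, so $\{i,j\}=\{1,4\}$. Then $W_1(x)$ conflicts with $W_4(y)$. Since $|x-y|\ge\varepsilon$, this contradicts Lemma 4.2. ∎

Splitting on whether an agent obeys a constraint discards no joint plan, and neither does merging identical nodes. Suppose a search otherwise discards joint plans only through sound pairs, introducing a bounded number per expansion. It then needs $\Omega(n)$ expansions to raise its least node cost to $\sigma^*$. On the problems of Corollary 4.8(1), this is $\Omega(2^z)$.

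## 5. Exact Search Without Sound Branching

This section presents the *order branching rule*, O-BR, for any problem satisfying Section 3.2. The rule remembers which agent gave way at each branching. If these decisions form a cycle that would delay its own members forever, it forbids the trajectories involved. We first express conflicts as precedences, then define the rule, and finally prove its guarantees.

### 5.1. Precedences

Trajectories of different agents are regarded as different. A trajectory $\tau$ with $|\tau|$ moves has *events* $(\tau,0),\dots,(\tau,|\tau|+1)$. Let $D_{\tau,p}$ be the duration of its $p$-th move, with $D_{\tau,0}=0$.

A joint plan assigns a time $t(e)\in[0,\infty]$ to every event:

- If the agent follows $\tau$, then $t(\tau,0)=0$ and $t(\tau,|\tau|+1)=\infty$. For $1\le p\le|\tau|$, $t(\tau,p)$ is the start time of move $p$.
- If the agent does not follow $\tau$, all events of $\tau$ have time $\infty$.

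In both cases,

$$
t(e)\ge0,\qquad t(\tau,p+1)\ge t(\tau,p)+D_{\tau,p},\qquad t(\tau,|\tau|+1)=\infty. \tag{3}
$$

On a followed trajectory, *stay $p$* is the closed time interval from $t(\tau,p)+D_{\tau,p}$ to $t(\tau,p+1)$, for $0\le p\le|\tau|$.

A *precedence on $\tau$* is an inequality $t(e)\ge t(f)+w$, where $e$ is an event of $\tau$ and $w\in\mathbb R$. It holds automatically when $\tau$ is not followed. This convention allows two children to cover both changes of route and changes of timing.

**Lemma 5.1 (Two ways out of a conflict).** Suppose that two plans following $\tau$ and $\tau'$ conflict. There are a precedence $P$ on $\tau$ and a precedence $P'$ on $\tau'$, involving only events of these trajectories, such that:

1. the two plans violate both $P$ and $P'$;
2. any conflict-free plans following $\tau$ and $\tau'$ satisfy $P$ or $P'$;
3. no plans following $\tau$ and $\tau'$ satisfy both.

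If both trajectories have at most $L$ moves, the pair can be taken from a list of at most $3q(L+1)^2$ pairs that depends only on $\tau$ and $\tau'$.

*Proof.* The times of conflict form an open set that does not contain 0. At the left endpoint of one of its components there is no conflict, so the agents cannot both stand still throughout that component. At some time of conflict, one agent is therefore in the interior of a move. By symmetry, let this be the move with event $e$ of $\tau$.

Suppose that the other agent is then in the interior of a move with event $f$. The difference $t(f)-t(e)$ lies in a window $(\alpha,\beta)$. Take

$$
P:\ t(e)\ge t(f)-\alpha,\qquad P':\ t(f)\ge t(e)+\beta.
$$

Otherwise, the other agent is in some stay $p$, which meets $(t(e)+\alpha,\,t(e)+\beta)$ for a window $(\alpha,\beta)$. Take

$$
P:\ t(e)\ge t(\tau',p+1)-\alpha,\qquad P':\ t(\tau',p)\ge t(e)+\beta-D_{\tau',p}.
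$$

In each case, both inequalities fail exactly when a conflict occurs in this window, which gives (1) and (2). Statement (3) follows from $\alpha<\beta$. There are at most $q\bigl(L^2+2L(L+1)\bigr)$ choices of actions and window. ∎

### 5.2. Branching Rule O-BR

A *record* $R$ consists of finitely many precedences and at most one *committed* trajectory per agent. Its *release times* $\rho_R$ are the pointwise least solution in $[0,\infty]$ of (3) and its precedences.

These are longest-path values, and the Bellman–Ford algorithm computes them on the trajectories that $R$ mentions. An event has release time $\infty$ exactly when it can be reached from a final event $(\tau,|\tau|+1)$ or from a cycle of positive weight. On an unmentioned trajectory, the release times describe the plan without waits.

**Definition 5.1 (Agreeing and respecting).** A joint plan *agrees* with $R$ if it satisfies all precedences in $R$ and follows all committed trajectories. A single plan following $\tau$ *respects* $R$ if $t\ge\rho_R$ on the events of $\tau$ and no other trajectory of its agent is committed.

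If a joint plan agrees with $R$, each of its plans respects $R$, by the minimality of $\rho_R$. A plan that respects $R$ also respects every smaller record. If any plan following $\tau$ respects $R$, then so does the *earliest* one, given by $t=\rho_R$, and this plan has minimum duration among them.

Each CT node stores a record $R$, and for each agent $i$ a record $R_i\subseteq R$. All records are empty at the root. The node permits exactly those plans of agent $i$ that respect $R_i$. The current plan is chosen as one of minimum duration among the earliest plans under $R_i$.

To find it, it suffices to examine the trajectories mentioned in $R_i$ and a shortest unmentioned one. The latter can be found by listing walks in order of length [19]. Given the windows, this takes a number of arithmetic operations polynomial in the sizes of the problem and the record.

A node is *settled* if all its current plans respect $R$. The current plan of agent $i$ then satisfies $\rho_{R_i}=t\ge\rho_R\ge\rho_{R_i}$. At a settled node, therefore,

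$$
t=\rho_R\quad\text{on all events of the current trajectories.} \tag{4}
$$

**Definition 5.2 (O-BR).** A node whose joint plan contains a conflict is expanded as follows.

- **Update step.** If the node is not settled, choose an agent $i$ whose current plan does not respect $R$. One child sets $R_i:=R$. The other child forbids all plans of some other agent, and is discarded.
- **Order step.** If the node is settled, choose a conflict, between agent $i$ following $\tau$ and agent $j$ following $\tau'$. Name the agents so that $\tau$ is uncommitted, unless both trajectories are committed. Take $P$ and $P'$ from Lemma 5.1.
  - The child $N^i$ adds $P$ to $R$ and then sets $R_i:=R$.
  - The child $N^j$ adds $P'$ to $R$, commits $\tau$, and then sets $R_j:=R$.

At a settled node, agent $i$ cannot be committed to a trajectory other than $\tau$. The new records are therefore valid.

**Lemma 5.2 (Form of O-BR).** O-BR is a pair rule.

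*Proof.* Each child shrinks the permitted set of one agent only. In an update step, both children forbid the relevant current plan by construction.

In an order step, write $P$ as $t(e)\ge t(f)+w$. The current plans violate $P$, so (4) gives

$$
\rho_{R\cup\{P\}}(e)\ \ge\ \rho_R(f)+w\ =\ t(f)+w\ >\ t(e).
$$

Hence $N^i$ forbids the current plan of $i$. The same argument applies to $N^j$. ∎

### 5.3. Exactness

**Theorem 5.3 (Exactness of O-BR).** Under the assumptions of Section 3.2, CCBS with O-BR is exact. On a solvable problem, it never runs out of nodes, and every node it selects costs at most $\sigma^*$.

*Proof.* Let $\Pi$ be any solution. We show that it always agrees with the record of some unexpanded node. Such a node permits $\Pi$, and so is not discarded.

The claim holds at the root, and an update step leaves $R$ unchanged. Consider an order step at a node whose record $\Pi$ agrees with.

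- If $\Pi$ does not follow $\tau$, it satisfies $P$ and agrees with the record of $N^i$.
- If $\Pi$ follows $\tau$ but not $\tau'$, it satisfies $P'$ and agrees with the record of $N^j$.
- If $\Pi$ follows both, it satisfies $P$ or $P'$ by Lemma 5.1, and agrees with the record of the corresponding child.

Now let $\Pi$ be optimal. A node that permits it costs at most $\sigma^*$, because $\sigma$ is non-decreasing. Every selected node therefore costs at most $\sigma^*$, and any returned solution is optimal. ∎

Thus O-BR never loses a solution from the tree as a whole. It may drop a solution from a subtree when that solution agrees with a record elsewhere. Definition 3.2 forbids this.

### 5.4. Solution Completeness

On a solvable problem, call a trajectory *relevant* if the durations of its moves sum to at most $B(\sigma^*)$. Let $M$ be the number of relevant trajectories, and let $L\ge1$ bound the number of moves in each. Such an $L$ exists because move durations are positive, and $M\le k(|\mathcal A|+1)^L$. The algorithm does not need to know these numbers.

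**Theorem 5.4 (Size of the search).** Under the assumptions of Section 3.2, CCBS with O-BR is solution complete. With $h=3q(L+1)^2$, it expands at most

$$
(2k+1)\,(hM^2+1)^{k+1}\,M^k\,(hk^2+1)^{kL}\ \le\ 2^{O(kL\log(qkL|\mathcal A|))}
$$

nodes on a solvable problem.

*Proof.* By Theorem 5.3 and properness, all current trajectories of expanded nodes are relevant. Consider the path from the root to an expanded node.

At an order step, (4) shows that $\rho_R$ violates both $P$ and $P'$. Neither is in $R$, and one of them is then added. No pair is therefore used twice on the path, which has at most $H=hM^2$ order steps. At most $k$ of these add a new commitment.

Label each settled expanded node with:

1. the number of order steps on its path;
2. the positions, among these steps, at which the path adds a new commitment;
3. its $k$ current trajectories;
4. the set of precedences that its joint plan satisfies, among those listed by Lemma 5.1 for these trajectories.

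The first three items take at most $H+1$, $(H+1)^k$ and $M^k$ values, respectively. For fixed trajectories, the fourth item records the truth values of at most $hk^2$ conditions on at most $kL$ start times. Each condition is either constant or a closed half-space.

It is standard that $g$ half-spaces in $\mathbb R^d$ give at most $\sum_{a\le d}\binom ga\le(g+1)^d$ truth patterns. Indeed, choose one point for each pattern, enlarge the half-spaces slightly so that no chosen point lies on a boundary, and count the cells of the hyperplane arrangement. The fourth item thus takes at most $(hk^2+1)^{kL}$ values.

Distinct settled expanded nodes have distinct labels. If one is an ancestor of the other, they differ in item 1. Otherwise, their paths separate at an order step, and there are two cases.

- If $\tau$ was uncommitted at that step, exactly one of the paths adds a commitment there. The labels differ in item 2.
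- If $\tau$ was committed, then so was $\tau'$, and both nodes follow these two trajectories. By (4), one joint plan satisfies $P$ and the other satisfies $P'$. By Lemma 5.1(3), the labels differ in item 4.

Finally, an update step has one surviving child, leaves $R$ unchanged, and makes one more $R_i$ equal to $R$. At most $k$ update steps therefore occur in a row. The root is settled, so there are at most $2k$ unsettled expanded nodes for each settled one. This proves the bound. Since the search never runs out of nodes, it stops with a solution. ∎

**Corollary 5.5 (Separation).** Under SOC or makespan, CCBS with O-BR solves every problem $I(c,\eta,\ell)$ optimally within a number of expansions bounded by an absolute constant. Every sound pair rule needs at least $2^{\lfloor(\ell-6)/(3\varepsilon)\rfloor}$ expansions. In particular, O-BR is not sound.

*Proof.* These problems satisfy Section 3.2. Apply Theorems 5.3 and 5.4 with $k=6$, $q=1$, $L=3$ and $M\le12$. The remaining claims follow from Theorem 4.7 and Lemma 5.2. ∎

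## 6. Conclusions

This work asked what it costs to preserve every solution at every branching of CCBS. For pair rules, the cost can be doubly exponential in the input length, even with a fixed graph and six agents. No choice of $\gamma$, conflict selection or stronger sound pair removes it. Exactness does not carry this cost. O-BR keeps each solution somewhere in the tree, and the numerical data enter its bound only through the number of moves in a relevant trajectory and the number of windows.

The lower bounds use a directed roadmap and do not cover added high-level heuristics or the merging of agents. They make no claim about typical benchmark problems. We have not implemented O-BR, and the constant in Corollary 5.5 is large. Since the rule treats trajectories one at a time, we would not expect it to do well on grids with many equally short routes. A natural next step is to combine its detection of cycles with the interval constraints of OC-CBS.

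## References

[1] G. Sharon, R. Stern, A. Felner, N. R. Sturtevant. Conflict-based search for optimal multi-agent pathfinding. *Artificial Intelligence* 219, 2015.

[2] A. Andreychuk, K. Yakovlev, P. Surynek, D. Atzmon, R. Stern. Multi-agent pathfinding with continuous time. *Artificial Intelligence* 305, 2022.

[3] A. Li, Z. Chen, D. Harabor, M. Vered. CBS with continuous-time revisit. arXiv:2501.07744, 2025.

[4] A. Combrink, S. F. Roselli, M. Fabian. Optimal multi-agent path finding in continuous time. arXiv:2508.16410, 2025.

[5] O. Gordon, Y. Filmus, O. Salzman. Revisiting the complexity analysis of conflict-based search: New computational techniques and improved bounds. *SoCS*, 2021.

[6] J. Li, D. Harabor, P. J. Stuckey, H. Ma, G. Gange, S. Koenig. Pairwise symmetry reasoning for multi-agent path finding search. *Artificial Intelligence* 301, 2021.

[7] H. Zhang, J. Li, P. Surynek, T. K. S. Kumar, S. Koenig. Multi-agent path finding with mutex propagation. *Artificial Intelligence* 311, 2022.

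[8] T. T. Walker, N. R. Sturtevant, A. Felner. Generalized and sub-optimal bipartite constraints for conflict-based search. *AAAI*, 2020.

[9] S. S. Dey, Y. Dubey, M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807, 2021.

[10] R. Yehoshua, A. Felner, R. Stern. Complete conflict-based search for multi-agent path finding. arXiv:2612.24166, 2026.

[11] L. Bordeaux, Y. Hamadi, M. Y. Vardi. An analysis of slow convergence in interval propagation. *CP*, 2007.

[12] T. Kolárik, S. Ratschan, P. Surynek. Multi-agent path finding with continuous time using SAT modulo linear real arithmetic. arXiv:2312.08051, 2023.

[13] A. Mascis, D. Pacciarelli. Job-shop scheduling with blocking and no-wait constraints. *European Journal of Operational Research* 143, 2002.

[14] Y. Wu, R. Veerapaneni, J. Li, M. Likhachev. From space-time to space-order: Directly planning a temporal planning graph by redefining CBS. arXiv:2404.15137, 2024.

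[15] A. Combrink, S. F. Roselli, M. Fabian. AOC-CBS: Anytime-optimal continuous-time conflict-based search for generalised multi-agent path finding. arXiv:2608.08175, 2026.

[16] J. Li, D. Harabor, P. J. Stuckey, A. Felner, H. Ma, S. Koenig. Disjoint splitting for multi-agent path finding with conflict-based search. *ICAPS*, 2019.

[17] A. Andreychuk, K. Yakovlev, E. Boyarski, R. Stern. Improving continuous-time conflict based search. *AAAI*, 2021.

[18] E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[19] D. Eppstein. Finding the $k$ shortest paths. *SIAM Journal on Computing* 28, 1998.
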